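# Exact Thresholds for Learnability and Isomorphism of Graph Patterns with Few $P_4$'s

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A $(q,t)$-graph is a graph in which any set of at most $q$ vertices induces at most $t$ paths $P_4$. Linear cograph patterns, the case $t=0$, are known to be polynomial time learnable from positive data over an infinite alphabet. For all fixed $q\ge4$ and $t\ge0$, we classify the patterns over the substitution closure of the $(q,t)$-graphs. Put $\tau(q)=\lfloor (q-1)(q-2)/6\rfloor$ and $\rho(q)=\min\{q-1,\tau(q)\}$. Firstly, isomorphism is decidable in polynomial time if $t<\tau(q)$, and is as hard as general graph isomorphism otherwise. Secondly, over an infinite alphabet, linear patterns have a consistent and conservative polynomial time learner if $t<\rho(q)$. Otherwise their membership problem is NP-complete, and no such learner exists unless P = NP. Finally, if $t<\tau(q)$, patterns with a fixed number of variable labels, repeated arbitrarily often, can be matched and unified in polynomial time. The last algorithm also solves associative-commutative unification with a fixed number of variables.

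**key words:** *graph pattern, $(q,t)$-graph, graph isomorphism, inductive inference, modular decomposition, unification*

## 1. Introduction

A graph pattern is a vertex-labeled graph in which some vertices are variables. A variable can be replaced with a graph, all of whose vertices inherit its neighbors. The graphs obtained in this way form the language of the pattern. A pattern is linear if no variable label is repeated.

Shoudai, Yoshimura, Suzuki, Uchida and Miyahara [26] studied patterns that are cographs, that is, have no induced four-vertex path $P_4$. They proved that linear cograph pattern languages over an infinite alphabet are polynomial time inductively inferable from positive data. As the next problem they proposed graphs with few $P_4$'s. The standard scale for "few" is the hierarchy of $(q,t)$-graphs of Babel and Olariu [7].

We solve this problem for the whole hierarchy. The answer involves two thresholds:
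$$\tau(q)=\left\lfloor \frac{(q-1)(q-2)}{6}\right\rfloor,\qquad \rho(q)=\min\{q-1,\tau(q)\}.$$
For $q=4,\dots,8$ both equal $1,2,3,5,7$. For $q\ge9$ we have $\rho(q)=q-1<\tau(q)$. In the following table $q$ and $t$ are fixed, the alphabet is infinite, and learners are consistent and conservative.

| Range | Isomorphism | Matching linear patterns | Learning linear patterns |
|---|---|---|---|
| $t<\rho(q)$ | P | P | polynomial time |
| $\rho(q)\le t<\tau(q)$ | P | NP-complete | NP-hard |
| $t\ge\tau(q)$ | GI-complete | NP-complete | NP-hard |

In the first two ranges, patterns with a fixed number of variable labels can also be matched and unified in polynomial time, however often the labels are repeated.

Isomorphism of $(q,t)$-graphs was known to be polynomial for $t\le q-4$ [7], and for $t\le q-3$ with $q\ge7$, where the clique-width is bounded [13], [22]. The clique-width is unbounded for $t\ge q-1$ [22], and we know of no earlier polynomial time algorithm in that range. Our result raises the tractable range from linear to quadratic in $q$ and finds its exact end. It includes Luks's theorem on bounded degree [21], since $q$ vertices of degree at most $\Delta$ induce at most $q\Delta^3$ paths $P_4$. For general graphs the known algorithms are quasipolynomial [4]. We also prove that $(q,q-2)$-graphs with $q\ge10$ have bounded clique-width, a case not covered in [22].

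For a fixed number of variables, Akutsu et al. [1] gave a polynomial time algorithm for commutative unification. They showed that the associative-commutative (AC) case is W[1]-hard in this parameter. We know of no earlier polynomial bound for that case.

Our isomorphism test rests on the group algorithms of Luks [21], Babai, Cameron and Pálfy [5], and Miller [23]. Schweitzer [24] combined such algorithms with modular decomposition, and Grohe and Neuen [12] applied them along a sequence of partitions. We apply them to cuts without large induced matchings or co-matchings. Such cuts were studied by Atminas [3], and they correspond to concept classes of bounded star number [15]. The spectral step is in the spirit of [6] and [11]. For learning, we use the chains of Chudnovsky, Kim, Oum and Seymour [8] and the results of Klavík, Knop and Zeman on list isomorphism [18]. The final matching and generalization procedures adapt those of [26].

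Section 2 fixes notation. Section 3 states the theorems and proves their hardness parts. Sections 4, 5 and 6 give the algorithms for isomorphism, linear patterns and unification, respectively.

## 2. Preliminaries

Graphs are finite, simple and nonempty, and isomorphisms preserve vertex labels. A $P_4$ is always induced, and $a$–$b$–$c$–$d$ denotes one. The integers $q\ge4$ and $t\ge0$ are fixed. *Bounded* means bounded in terms of the fixed parameters.

A vertex outside a set $X$ is *complete* to $X$ if it is adjacent to all of $X$, *anticomplete* to $X$ if it is adjacent to none of $X$, and *mixed on* $X$ otherwise. A *module* is a set on which no vertex is mixed. A graph $G$ is *prime* if it has at least four vertices and no module $X$ with $2\le|X|<|V(G)|$. To *substitute* $H$ for a vertex $v$ is to replace $v$ with a copy of $H$, all of whose vertices are joined to the former neighbors of $v$.

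**Proposition 1** ([10], [14]): A graph with at least two vertices has exactly one of the following forms.

1. It is the disjoint union of two or more connected graphs.
2. It is the join of two or more graphs with connected complements.
3. It is obtained by substituting its maximal proper modules for the vertices of a prime graph, its *quotient*.

Iterating gives a unique *decomposition tree*, computable in polynomial time, with ⓪-nodes, ①-nodes and prime nodes. Every quotient is isomorphic to an induced subgraph. Every module that is connected and has a connected complement is a node of the tree.

In *list isomorphism*, each vertex of $G$ has a list of vertices of $G'$, and we ask for an isomorphism that maps each vertex into its list. One can compare all pairs of nodes of two decomposition trees bottom-up, using bipartite matching at ⓪-nodes and ①-nodes. This reduces labeled isomorphism and list isomorphism to the same problems for the quotients.

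**Definition 1** (Graphs with few $P_4$'s): A graph is a *$(q,t)$-graph* if every set of at most $q$ vertices contains at most $t$ paths $P_4$. The class $\mathcal G(q,t)$ consists of the graphs whose prime induced subgraphs are all $(q,t)$-graphs.

Thus $\mathcal G(q,t)$ is the closure of the $(q,t)$-graphs under substitution, and $\mathcal G(q,0)$ is the class of cographs. Both classes in Definition 1 are closed under complements and induced subgraphs.

**Definition 2** (Graph pattern language): Let $\Sigma$ and $\mathcal X$ be disjoint infinite alphabets of *constants* and *variable labels*. A *pattern* is a graph $g\in\mathcal G(q,t)$ labeled from $\Sigma\cup\mathcal X$. It is *linear* if no variable label occurs twice. For a map $\theta$ from variable labels to patterns, $g\theta$ is obtained by substituting $\theta(x)$ for every vertex labeled $x$. The *language* $L(g)$ consists of the $\Sigma$-labeled graphs isomorphic to some $g\theta$. The class of languages of linear patterns is $\mathcal L(q,t)$.

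**Definition 3** (Matchings in cuts): Let $X,Y$ be disjoint vertex sets. Vertices $x_1,\dots,x_m\in X$ and $y_1,\dots,y_m\in Y$ form a *matching* if $x_iy_j$ is an edge exactly when $i=j$. They form a *co-matching* if it is an edge exactly when $i\ne j$. Edges inside $X$ or $Y$ are ignored. Let $\eta(X,Y)$ be the largest size of a matching plus the largest size of a co-matching, and put
$$\mu(G)=\max_{v}\ \eta\bigl(N(v),\,V(G)\setminus(N(v)\cup\{v\})\bigr).$$

If some vertex is complete to $X$ and anticomplete to $Y$, then $\eta(X,Y)\le\mu(G)$. The parameter $\mu$ is invariant under complementation and does not increase in induced subgraphs.

The threshold $\tau$ arises from the function $f_n(a)=a(n-2a-1)+\binom a2$. Expanding gives
$$6f_n(a)=(n-1)(n-2)-(n-3a-1)(n-3a-2).\tag{1}$$
In particular, $f_q(\lfloor q/3\rfloor)=\tau(q)$.

**Lemma 1:** A $(q,t)$-graph with $t<\tau(q)$ contains neither of the following configurations of distinct vertices.

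- (a) Vertices $u,v$ and sets $A,B$ of size $q$ such that $\{u,v,a,b\}$ is a $P_4$ for all $a\in A$ and $b\in B$.
- (b) A vertex $w$ and $q$ pairs $(p_i,r_i)$ such that $\{w,p_i,r_i,p_j\}$ is a $P_4$ for all $i\ne j$.

*Proof.* Let $m=\lfloor(q-2)/2\rfloor$. In (a), take $u,v$, together with $m$ vertices of $A$ and $q-2-m$ vertices of $B$. In (b), take $w$, together with $m$ pairs and $q-1-2m$ further vertices $p_j$. Each choice has $q$ vertices and at least $m(q-2-m)=\lfloor(q-2)^2/4\rfloor\ge\tau(q)$ paths $P_4$. □

The next lemma is a standard Ramsey argument; compare [8, Proposition 3.1].

**Lemma 2:** Let $m$ be given, and consider sufficiently many distinct functions from a set $Z$ to a set of at most four values. Then there are functions $\phi_1,\dots,\phi_m$ among them, distinct points $z_1,\dots,z_m\in Z$, and values $\alpha,\beta,\gamma$ with $\beta\ne\gamma$, such that $\phi_j(z_i)$ equals $\alpha$ for $j<i$, $\beta$ for $j=i$, and $\gamma$ for $j>i$.

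*Proof.* At step $i$, choose a point $z_i$ where the remaining functions disagree. Keep those with the most frequent value there, and let $\phi_i$ be one of the others. At least a quarter survive each step. Pigeonholing makes $\beta$ and $\gamma$ independent of $i$, and Ramsey's theorem makes $\alpha$ constant. □

## 3. Inductive Inference of Graph Pattern Languages with Few $P_4$'s

A learner reads an enumeration of a language in $\mathcal L(q,t)$ and outputs a linear pattern after each example. We call $\mathcal L(q,t)$ *polynomial time inductively inferable from positive data* if some learner has the following properties [2], [25].

- Its outputs converge to a pattern for the language.
- It is *consistent*: each output generates all examples read so far.
- It is *conservative*: it changes its output only when that output fails to generate the new example.
- Each output is computed in time polynomial in the total size of the examples read.

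We study three problems.

**Membership Problem for $\mathcal L(q,t)$**
**Instance:** A linear pattern $g$ and a $\Sigma$-labeled graph $G\in\mathcal G(q,t)$.
**Question:** Is $G\in L(g)$?

**Minimal Language (MINL) Problem for $\mathcal L(q,t)$**
**Instance:** A finite nonempty set $S$ of $\Sigma$-labeled graphs in $\mathcal G(q,t)$.
**Task:** Find a linear pattern whose language is inclusion-minimal among the languages in $\mathcal L(q,t)$ that contain $S$.

**$k$-Variable Unification Problem**
**Instance:** Patterns $g_1,g_2$ with at most $k$ variable labels in total.
**Question:** Is $g_1\theta\cong g_2\theta$ for some substitution $\theta$ of $\Sigma$-labeled graphs?

When $g_2$ has no variables, the last question asks whether $g_2\in L(g_1)$.

**Theorem 1:** If $t<\tau(q)$, isomorphism of labeled graphs in $\mathcal G(q,t)$ is decidable in polynomial time. If $t\ge\tau(q)$, it is GI-complete, even for unlabeled $(q,t)$-graphs.

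**Theorem 2:** Let $\Sigma$ be infinite. If $t<\rho(q)$, the Membership and MINL Problems for $\mathcal L(q,t)$ are solvable in polynomial time. If $t\ge\rho(q)$, the first is NP-complete and the second is NP-hard, even when all input graphs are $(q,t)$-graphs.

**Theorem 3:** Let $\Sigma$ be infinite. If $t<\rho(q)$, then $\mathcal L(q,t)$ is polynomial time inductively inferable from positive data. If $t\ge\rho(q)$, it is not, unless P = NP.

**Theorem 4:** For fixed $k$ and $t<\tau(q)$, the $k$-Variable Unification Problem is solvable in polynomial time. For fixed $k$, so is unification of $k$-variable terms over AC, commutative and free symbols.

*Proof of Theorem 3 from Theorem 2.* If $G\in L(g)$, then $g$ has at most $|V(G)|$ vertices and uses only constants of $G$. Hence each graph lies in finitely many languages of the class, which is the property of *finite thickness*. Finite thickness and polynomial time algorithms for membership and MINL imply polynomial time inferability [2], [25].

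Conversely, give a learner a finite set $S$, and let $g$ be its last output. Suppose that $S\subseteq L(g')\subsetneq L(g)$. Continue with an enumeration of $L(g')$. The conservative learner never abandons $g$, a contradiction. Thus a learner solves MINL. □

The rest of this section proves the hardness statements. The *weight* $w(g)$ of a pattern is its number of vertices plus its number of constant vertices. We have $w(g\theta)\ge w(g)$. When $g$ and $g\theta$ are linear, equality holds only if $\theta$ merely renames variables.

**Lemma 3:** Let $g,g'$ be linear. Obtain $G$ from $g$ by replacing the variable labels with distinct constants that occur in neither pattern. Then $G\in L(g')$ if and only if $g\cong g'\theta$ for some $\theta$, and this holds if and only if $L(g)\subseteq L(g')$.

*Proof.* If $G\cong g'\sigma$, the new constants occur only in the values of $\sigma$. Changing them back into variables gives $\theta$. Composing substitutions then gives $L(g)\subseteq L(g')$, which in turn gives $G\in L(g')$. This is the argument of [26, Lemma 7]. □

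Let $H$ have minimum degree at least three, and let $m\ge q$. Construct $F_m(H)$ as follows. Replace each vertex with a clique that has one vertex for each incident edge. Join the two vertices belonging to each edge by a path with $2m$ internal vertices. Also let $S_m(H)$ be obtained by subdividing every edge of $H$ exactly $2m$ times.

The cliques of $F_m(H)$ are recognized by their triangles, and the branch vertices of $S_m(H)$ by their degrees. Hence, for either construction, the isomorphisms between two constructed graphs correspond exactly to those between the original graphs.

**Lemma 4:** $F_m(H)$ is a $(q,\tau(q))$-graph. If $H$ is cubic, $S_m(H)$ is a $(q,q-1)$-graph.

*Proof.* A connected induced subgraph of $F_m(H)$ with $n\le q$ vertices is a clique with a pendant path, possibly of length zero, at each vertex. Suppose that $a$ of these paths have length at least two, $u$ have length one, and $b$ have length zero. Write $n=3a+2u+b+r$. A $P_4$ has a clique edge at one end, has a clique edge in the middle, or has no clique edge. Their number is therefore
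$$N=a(a+u+b-1)+\binom{a+u}2+r.\tag{2}$$
Since $r=0$ when $a=0$, we have $r\le ar$. Hence $N\le f_n(a)+\binom u2$.

From $n-3a\ge2u$ we get $(n-3a-1)(n-3a-2)\ge3u(u-1)$. Thus (1) gives $6N\le(n-1)(n-2)$. The right side is superadditive and nondecreasing on positive integers. Summing over components proves the first statement.

In $S_m(H)$, a connected induced subgraph with $n\le q$ vertices is a path or a subdivided claw. Consider a subdivided claw with leg lengths $\ell_1,\ell_2,\ell_3$. It contains $\sum_{\ell_i\ge2}\ell_i\le n-1$ paths $P_4$. The second statement follows. □

*Proof of hardness in Theorems 1 and 2.* Adding three universal vertices reduces graph isomorphism to the case of minimum degree at least three. The map $H\mapsto F_q(H)$ then proves hardness in Theorem 1.

List isomorphism is NP-complete for cubic graphs [18]. Let $H,H'$ be an instance, both graphs having vertex set $\{1,\dots,n\}$. Apply $F_{n+q}$ to both if $q\le8$, and $S_{n+q}$ otherwise. The results are $(q,\rho(q))$-graphs. Label them as follows.

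- In the graph made from $H$, for each vertex $u$, give the constant $A$ to the $u$-th internal vertex of each of the three paths leaving $u$. Give all other vertices distinct variable labels. This is the pattern $g$.
- In the graph made from $H'$, give $A$ to the $u$-th internal vertex of each path leaving $v$ whenever $v$ is in the list of $u$. Give all other vertices the constant $B$. This is the graph $G$.

Since $g$ and $G$ have equally many vertices, a match replaces each variable with one vertex. Hence $G\in L(g)$ exactly when a list isomorphism exists. Membership is in NP, since one can guess the map $V(G)\to V(g)$.

For MINL, form $G_1$ and $G_2$ from $g$ by replacing its variables with distinct new constants, using disjoint sets of new constants in the two graphs. Let $g'$ solve MINL for $\{G,G_1,G_2\}$. The constants of $g'$ occur in both $G_1$ and $G_2$, so none is new. By Lemma 3, $g\cong g'\theta$ and $L(g)\subseteq L(g')$.

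If $G\in L(g)$, minimality gives $L(g)=L(g')$, and hence $w(g)=w(g')$. Conversely, if the weights agree, then $\theta$ is a renaming and $G\in L(g)$. Comparing the weights thus decides membership. □

## 4. Polynomial Time Algorithm for Solving the Isomorphism Problem

We first test isomorphism of graphs with bounded $\mu$. We then show that, below $\tau(q)$, the only cause of large $\mu$ is a set of interchangeable vertex pairs, which can be removed.

### 4.1 Refining Partitions with Groups

Let $\Gamma_d$ be the class of finite groups whose nonabelian composition factors have order at most $d$. It is closed under subgroups, quotients and extensions. A *$\Gamma_d$-coset* is either empty or a set of bijections $\lambda\Delta$ with $\Delta\in\Gamma_d$. It is represented by $\lambda$ and generators of $\Delta$.

**Theorem 5** ([5], [21], [23]): Fix $d$. Given two hypergraphs with colored hyperedges and a $\Gamma_d$-coset of bijections between their vertex sets, the subcoset of isomorphisms can be computed in polynomial time.

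For singleton hyperedges, this is Luks's algorithm with the polynomial bound of [5] on the order of primitive groups in $\Gamma_d$. Miller's extension runs the same recursion on the traces of hyperedges on invariant sets. Once two sets have been processed, the group acts on pairs of traces, so their union needs one call to the singleton case.

Let $\mathcal I$ be a set of isomorphisms from $G$ to $G'$. A *state* consists of partitions $\mathcal P,\mathcal P'$ of their vertex sets and a $\Gamma_d$-coset $\Lambda$ of bijections $\mathcal P\to\mathcal P'$, such that every member of $\mathcal I$ induces a member of $\Lambda$.

A *rule* assigns to each ordered pair $(X,Y)$ of distinct parts a labeled graph $R(X,Y)$, whose vertices include the blocks of a partition $\pi(X,Y)$ of $X$. The assignment must be polynomial time computable and commute with isomorphisms. The rule is *good* if these graphs have automorphism groups in $\Gamma_d$, and the coset of isomorphisms between any two of them is computable in polynomial time. To *refine* is to replace each part $X$ with the common refinement of all $\pi(X,Y)$.

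**Lemma 5:** Given a state and a good rule, a state for the refined partitions can be computed in polynomial time, with the same $d$.

*Proof.* Apply Theorem 5 to the action on ordered pairs of parts. This restricts $\Lambda$ to the maps $\lambda$ with $R(X,Y)\cong R(\lambda X,\lambda Y)$ for all $X,Y$.

Let $\Omega$ be the disjoint union of $\mathcal P$ and all sets $V(R(X,Y))$, and define $\Omega'$ likewise. Consider the bijections $\Omega\to\Omega'$ that act as such a $\lambda$ on $\mathcal P$ and map each $R(X,Y)$ isomorphically onto $R(\lambda X,\lambda Y)$. They form a coset. Its group is an extension with kernel $\prod\operatorname{Aut}R(X,Y)$ and quotient in $\Gamma_d$, so it lies in $\Gamma_d$. We represent it by lifting the representative and generators of $\Lambda$ and adding generators of the kernel.

Encode each new part $Q\subseteq X$ by the hyperedge consisting of $X$ and all blocks that contain $Q$. Distinct parts have distinct hyperedges. Apply Theorem 5 and take the induced maps on hyperedges. Every member of $\mathcal I$ survives all these steps. □

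### 4.2 Graphs with Bounded $\mu$

Bipartite graphs have labeled sides. Such a graph is *twin-free* if no two vertices on one side have the same neighbors. The *twin quotient* of $(X,Y)$ is obtained from the bipartite graph between $X$ and $Y$ by identifying such vertices.

**Lemma 6:** For each $s$ there is $d$ such that every twin-free bipartite graph $B$ with $\eta\le s$ has $\operatorname{Aut}B\in\Gamma_d$.

*Proof.* Let $E$ be a nonabelian composition factor. Choose a smallest subgroup $\Delta\le\operatorname{Aut}B$ having a quotient $\Delta/N\cong E$. Every proper normal subgroup of $\Delta$ lies in $N$, since otherwise it would map onto $E$.

The group $\Delta$ moves some vertex, and $B$ is twin-free. Hence $\Delta$ has orbits $X,Y$ on opposite sides with edge density $0<p<1$. The graph between them is regular on each side.

A minimal subset of $Y$ that dominates $X$ yields a matching, so it has at most $s$ vertices. Therefore $p\ge1/s$. Co-matchings likewise give $1-p\ge1/s$. Put $\delta=p(1-p)\ge s^{-2}$.

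Let $M$ be the $X\times Y$ adjacency matrix with $p$ subtracted from each entry. Every row has squared norm $\delta|Y|$. The neighborhoods of vertices of $X$ have VC-dimension at most $s$, since a shattered set yields a matching. By Haussler's packing bound [16], at most
$$c=e(s+1)(2es^2)^s$$
of them pairwise differ in at least $\delta|Y|$ places. Thus some row differs in fewer than $\delta|Y|$ places from at least $|X|/c$ rows. Its inner product with each of these exceeds $\delta|Y|/2$.

Using this row as a test vector, the largest eigenvalue of $MM^{\mathsf T}$ is at least
$$\frac{(|X|/c)(\delta|Y|/2)^2}{\delta|Y|}=\frac{\operatorname{tr}(MM^{\mathsf T})}{4c}.$$
Its eigenspace therefore has dimension at most $4c$. This eigenspace is $\Delta$-invariant and orthogonal to the constant vector. Since $\Delta$ is transitive on $X$, it acts nontrivially on the eigenspace.

The kernel of this action lies in $N$. Hence $E$ is a quotient of a finite linear group of dimension at most $4c$. By Jordan's theorem [17], that group has an abelian normal subgroup whose index is bounded in terms of the dimension. The image of this subgroup in $E$ is trivial, so $|E|$ is bounded. □

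**Lemma 7:** Fix $s\ge1$. Consider labeled twin-free bipartite graphs in which any two label classes satisfy $\eta\le s$. The coset of isomorphisms between two such graphs is computable in polynomial time.

*Proof.* We use induction on $s$. For $s=1$, any two label classes are complete or anticomplete to each other. All classes are then singletons. Let $s\ge2$.

*Claim.* The statement holds for twin-free graphs with sides $X,Y$ such that $\eta(X,Y)\le s$ and the neighborhoods of the vertices of $X$ are pairwise incomparable.

*Proof of Claim.* Fix $x\in X$. Choose a minimal set $T_1\subseteq N(x)$ in which every other vertex of $X$ has a non-neighbor. Choose a minimal set $T_0\subseteq Y\setminus N(x)$ in which every other vertex of $X$ has a neighbor. Minimality gives a co-matching of size $|T_1|$ and a matching of size $|T_0|$. So $T=\{x\}\cup T_0\cup T_1$ has at most $s+1$ vertices.

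Refine the labels by naming the vertices of $T$ individually and recording each vertex's neighbors in $T$. Let $X_1\subseteq X$ and $Y_1\subseteq Y$ be label classes. If one of them is a vertex of $T$, then $\eta(X_1,Y_1)=1$. Otherwise there are two cases.

- If $x$ is anticomplete to $Y_1$, choose $y\in T_1$ anticomplete to $X_1$. The pair $(x,y)$ extends every matching of $(X_1,Y_1)$.
- If $x$ is complete to $Y_1$, choose $y\in T_0$ complete to $X_1$. The pair $(x,y)$ extends every co-matching of $(X_1,Y_1)$.

In all cases $\eta(X_1,Y_1)\le s-1$. Try every image of $T$ in the second graph and refine its labels in the same way. Discard the image if the bound $s-1$ fails, which can be checked by brute force. Otherwise apply the induction hypothesis. The union of these polynomially many cosets is the required coset. (*End of Proof of Claim*)

In the general case, start from the label classes and use the following rule. If the vertices of $X$ have different degrees into $Y$, let $R(X,Y)$ consist of the degree classes of $X$, labeled by degree. Otherwise let it be the twin quotient of $(X,Y)$. In the second case the neighborhoods on the side of $X$ are incomparable. The rule is good by the Claim and Lemma 6.

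Apply Lemma 5 until no part splits. The parts then consist of twins, so they are singletons. Theorem 5 extracts the isomorphisms from the final coset. □

**Lemma 8:** For fixed $s$, isomorphism of labeled graphs with $\mu\le s$ is decidable in polynomial time.

*Proof.* By Proposition 1, we may assume that the graphs are prime. Fix a vertex $v$ and try every image for it. Start from the three parts $\{v\}$, $N(v)$ and the remaining vertices. Refine by twin quotients. This splits each part according to the neighbors of its vertices outside that part, as in the usual partition refinement for modules [14].

Any two parts other than $\{v\}$ were separated by a vertex complete to one and anticomplete to the other. Hence all pairs of parts satisfy $\eta\le s$, and the rule is good by Lemmas 6 and 7.

When refinement stops, every part is a proper module, hence a singleton. Apply Theorem 5 to the edges and labels. □

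### 4.3 Removing Bundles

A *spider* consists of a clique $K=\{k_1,\dots,k_m\}$ and an independent set $J=\{l_1,\dots,l_m\}$ that form a matching (a *thin* spider) or a co-matching (a *thick* spider). The pairs $\{k_i,l_i\}$ are its *legs*, and $k_i,l_i$ are *partners*. Any two legs induce a $P_4$.

**Definition 4** (Bundle): A *bundle* of $G$ is an induced spider $(K,J)$ with at least five legs such that no vertex outside the spider is mixed on $K$ or on $J$.

Every permutation of the legs of a bundle is an automorphism of the unlabeled graph. Any five or more of its legs again form a bundle.

**Lemma 9:** If bundles $(K,J)$ and $(K',J')$ intersect, then $(K\cup K',J\cup J')$ is a bundle.

*Proof.* Let $M(u,v)$ be the set of vertices mixed on $\{u,v\}$. If $u,v$ lie on the same side of a bundle, then $M(u,v)$ consists of their two partners.

Let $u$ be a common vertex, with partners $u^*$ and $u'$ in the two bundles. Suppose that $u^*\ne u'$. Choose another leg $\{v,v^*\}$ of the first bundle that avoids $u'$. Choose another leg $\{z,z'\}$ of the second that avoids $u^*,v,v^*$. Here $v$ and $z$ are on the side of $u$ in their respective bundles. Neither $u^*$ nor $v^*$ is in $M(u,z)=\{u',z'\}$. Since $u\in M(u^*,v^*)$, it follows that $z\in M(u^*,v^*)=\{u,v\}$, a contradiction. Hence any two legs of the two bundles are equal or disjoint.

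Suppose that $u\in K\cap J'$. Choose $v\in K$ and $z\in J'$ so that $u,v,z$ lie in three different legs. If $v$ and $z$ are adjacent, then $z\in M(u,v)$. Otherwise $v\in M(u,z)$. Both are impossible, so the sides agree.

A common leg shows that both spiders are thin or both are thick. Finally, a vertex outside one bundle is joined to each of its legs as it is joined to the common leg. This gives all the required adjacencies. □

Maximal bundles are therefore disjoint. They can be found in polynomial time by merging the five-leg bundles. Let $G^\circ$ be obtained by deleting all but five legs of each maximal bundle.

**Lemma 10:** The bundles of $G^\circ$ are exactly the retained five-leg bundles. Labeled isomorphism and list isomorphism of $G,G'$ reduce in polynomial time to the same problems for $G^\circ,G'^\circ$.

*Proof.* Let $\mathcal B$ be a bundle of $G^\circ$. Let $z$ be a vertex deleted from a maximal bundle $\mathcal M$, and let $z^\circ$ be a retained vertex on its side. Outside $\mathcal M$, these two vertices have the same neighbors.

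If $\mathcal B$ avoids $\mathcal M$, then $z$ is mixed on neither side of $\mathcal B$, because $z^\circ$ is not. Otherwise, by Lemma 9, $\mathcal B$ and the retained part of $\mathcal M$ lie in one bundle of $G^\circ$. Then $z$ is joined to every leg of $\mathcal B$ as it is joined to the retained legs of $\mathcal M$. Thus $\mathcal B$ is a bundle of $G$, which proves the first statement.

For labeled isomorphism, give each retained bundle vertex a label recording its side and the multiset of label pairs on all legs of its maximal bundle.

For list isomorphism, allow it to map to the retained vertices on the same side of those maximal bundles whose legs can be matched bijectively with those of its own, respecting the lists. Bipartite matching decides this. Other vertices keep their labels, or their lists restricted to vertices outside bundles.

Isomorphisms preserve maximal bundles, and legs can be permuted freely. Hence both reductions are correct. □

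**Lemma 11:** If $t<\tau(q)$, the $(q,t)$-graphs without a six-leg bundle have bounded $\mu$.

*Proof.* Suppose that $\mu$ is very large. After complementing if necessary, there is a large matching $(a_i,b_i)$ between the neighbors and the non-neighbors of a vertex $v$. By Ramsey's theorem, we may assume that each side is a clique or an independent set.

If both sides are independent, the paths $b_i$–$a_i$–$v$–$a_j$ contradict Lemma 1(b). If both are cliques, the paths $v$–$a_i$–$b_i$–$b_j$ do so. We therefore have a large thin spider, with legs $\{k_i,l_i\}$.

For a vertex $z$ outside the spider, let $\phi_i(z)\in\{00,01,10,11\}$ record its adjacency to $k_i$ and $l_i$, in this order. Six equal functions $\phi_i$ would give a bundle. So we can apply Lemma 2 and obtain many legs, vertices $z_i$, and values $\alpha,\beta,\gamma$ with $\beta\ne\gamma$. We may assume that the $z_i$ form a clique or an independent set. Put $a=\lfloor q/3\rfloor$.

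*Case 1: $\alpha\ne\gamma$, or one of them is $01$.* Let $z$ be a middle vertex $z_i$. It has value $\alpha$ on at least $q$ legs and value $\gamma$ on at least $q$ others.

If one value is $01$, the paths $k_i$–$l_i$–$z$–$l_j$ on those legs contradict Lemma 1(b). Otherwise, index the two groups of legs by $i$ and $j$ as follows.

- If one value is $00$, let $j$ index that group. We have the paths $z$–$k_i$–$k_j$–$l_j$.
- If the values are $10$ and $11$, let $j$ index the group with $10$. We have the paths $l_i$–$z$–$k_j$–$l_j$.

Take $z$, together with $a$ legs of the group indexed by $j$, and $q-1-2a$ of the displayed vertices of the other group. Counting also the pairs of legs, we get $f_q(a)=\tau(q)$ paths, a contradiction.

*Case 2: $\alpha=\gamma\in\{00,10,11\}$.* The table lists all possibilities. Here $i\ne j$, and $k_0$ belongs to one reserved leg.

| $\alpha$ | $\beta$ | The $z_i$ | Outcome |
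|---|---|---|---|
| 00 | 01 | either | $z_i$–$l_i$–$k_i$–$k_j$ |
| 00 | 10 | clique | $l_i$–$k_i$–$z_i$–$z_j$ |
| 10, 11 | 00 | either | $z_i$–$k_j$–$k_i$–$l_i$ |
| 10 | 01 | independent | $z_i$–$l_i$–$k_i$–$z_j$ |
| 11 | 01 | either | $k_i$–$l_i$–$z_i$–$l_j$ |
| 11 | 10 | either | $l_i$–$k_i$–$z_i$–$l_j$ |
| 00 | 11 | clique | $k_0$–$k_i$–$z_i$–$z_j$ |
| 10 | 11 | independent | $l_i$–$z_i$–$k_0$–$z_j$ |
| 00 | 10, 11 | independent | $z_i$ can replace $l_i$ |
| 10 | 01, 11 | clique | $z_i$ can replace $k_i$ |

In the first six rows, every triple $\{k_i,l_i,z_i\}$ forms a $P_4$ with a specified vertex of every other triple. Take $a$ triples and $q-3a$ further specified vertices. Together with the pairs of legs, these give $a(q-2a-1)+\binom a2=\tau(q)$ paths.

The next two rows contradict Lemma 1(b).

In the last two rows, each triple contains two possible legs, and any two legs from different triples form a $P_4$. Write $q=3b+2c$ with $b\ge0$ and $c\in\{0,1,2\}$. Take $b$ triples and $c$ further legs. The number of paths is at least
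$$4\binom b2+2bc+\binom c2=\tau(q)+\binom b2.$$
This is again a contradiction. □

*Proof of Theorem 1.* Let $t<\tau(q)$. Proposition 1 reduces the problem to labeled $(q,t)$-graphs. Lemmas 10 and 11 reduce it to graphs with bounded $\mu$, and Lemma 8 applies. □

## 5. Polynomial Time Algorithms for Solving the Membership and MINL Problems

Matching a linear pattern at a prime node is a list isomorphism problem. We solve it by determining the structure of prime graphs below $\rho(q)$.

### 5.1 Structure of Prime Graphs

In Lemmas 12–15, $G$ is a prime $(q,t)$-graph with $t<\rho(q)$ and $\mu(G)\le s$, where $s$ is fixed. These assumptions are invariant under complementation.

For a pair $I=\{v_0,v_1\}$, put $C_0(I)=I$. Let $C_{j+1}(I)$ consist of $C_j(I)$ and all vertices mixed on it. Since $G$ is prime, these sets grow strictly until they equal $V(G)$. The *layers* of $I$ are $D_0=I$ and $D_j=C_j(I)\setminus C_{j-1}(I)$.

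A vertex outside $I$ has *type* 1 if it is adjacent to $v_0$, and type 0 otherwise. A vertex $x\in D_j$ with $j\ge2$ is not mixed on $C_{j-2}(I)$. It therefore has a *parent*, that is, a vertex $y\in D_{j-1}$ such that $x$ is mixed on $\{v_0,y\}$.

Following parents gives a *chain* $v_0,v_1,\dots,v_{j+1}=x$ in the sense of [8]. In a chain, for each $i\ge2$, the vertex $v_{i-1}$ is either the only neighbor of $v_i$ among its predecessors (type 0) or the only non-neighbor (type 1).

The second half of the next proof follows [8, Proposition 5.1].

**Lemma 12:** For all $r,b\ge1$ there is $N$, independent of $G$, with the following property. Let $X,T$ be disjoint sets with $|X|\ge N$ and $|T|\le b$, such that every vertex mixed on $X$ is in $T$. Then some pair $I\subseteq X$ satisfies $C_r(I)\subsetneq X\cup T$.

*Proof.* If $T$ is empty, move one vertex from $X$ to $T$. Partition $X$ by neighborhoods in $T$, obtaining $\mathcal P_0$. Obtain $\mathcal P_{i+1}$ by splitting each part of $\mathcal P_i$ according to neighborhoods outside that part.

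If a pair $I$ lies in a part of $\mathcal P_r$, then by induction $C_j(I)$ lies in a part of $\mathcal P_{r-j}$. Thus $C_r(I)\subseteq X$, as required.

Otherwise the number of parts grows from at most $2^b$ to $|X|$ in $r$ rounds. For large $N$, some round therefore has distinct parts $Z,Z'$ such that the vertices of $Z$ have very many different neighborhoods in $Z'$. Some vertex is complete to one of these parts and anticomplete to the other, so $\eta(Z,Z')\le s$.

Apply Lemma 2. The case $\alpha=\gamma$ would give a large matching or co-matching. Hence we obtain $a_1,\dots,a_m,b_1,\dots,b_m\in X$, with $m$ as large as we wish, such that $a_ib_j$ is an edge for $i<j$ and a non-edge for $i>j$. We may assume that each sequence is a clique or an independent set.

If both are independent, the paths $a_i$–$b_j$–$a_{i'}$–$b_{j'}$ for $i'<j'<i<j$ contradict Lemma 1(a). Complementation excludes two cliques. After exchanging the sequences and reversing their order if necessary, the $a_i$ are independent and the $b_i$ form a clique.

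Put $I=\{a_1,b_1\}$ and $W=\{a_i,b_i:1<i<m\}$. We show that every vertex of $C_r(I)\setminus W$ is mixed on $W$. This suffices, since neither $a_m$ nor any vertex outside $X\cup T$ is mixed on $W$.

Suppose that a chain with at most $r+2$ vertices leads from $I$ to a vertex outside $W$ that is not mixed on $W$. By pigeonholing, retain $2q+1$ pairs $(a_i,b_i)$ of $W$ that avoid the chain and are all joined to it in the same way.

The vertices of $I$ are adjacent to the retained $b_i$ and not to the retained $a_i$. Let $y$ be the first chain vertex without this property. It has both a neighbor and a non-neighbor among its predecessors. There are three possibilities for its adjacency to the retained pairs.

- It is adjacent only to the $a_i$. Then $y$–$a_i$–$b_j$–$b_l$ is a path for $l<i<j$.
- It is adjacent to none of them. For an earlier neighbor $x$, we have $y$–$x$–$b_j$–$a_i$ for $i<j$.
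- It is adjacent to all of them. For an earlier non-neighbor $x$, we have $x$–$b_j$–$y$–$a_i$ for $j<i$.

Each possibility contradicts Lemma 1(a). □

A *petal* of a three-vertex set is a vertex that forms a $P_4$ with it.

**Lemma 13:** The following hold.

- (a) If a triple has at least $q$ petals, no five of its petals contain two paths $P_4$.
- (b) Every chain with seven vertices has five vertices containing two paths $P_4$.
- (c) In every chain, for $i\ge q+4$, the vertices $v_i,v_{i+2}$ have the same type, and $v_{i-1},v_i,v_{i+1},v_{i+2}$ form a $P_4$.

*Proof.* For (a), suppose that five such petals exist. The triple and any $q-3$ petals contain $q-3$ paths, which equals $\rho(q)$ for $q\le6$. For $q=7$, choose four petals forming a $P_4$, obtaining five paths. For $q\ge8$, include all five petals, obtaining $q-1$ paths. Each count contradicts $t<\rho(q)$.

Now consider the types of $v_i,v_{i+1},v_{i+2}$ in a chain. Up to complementation, the first type is 0. For any $j\le i-2$ we have the following paths.

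| Types | Path |
|---|---|
| 000 | $v_{i-1}$–$v_i$–$v_{i+1}$–$v_{i+2}$ |
| 010 | $v_i$–$v_{i-1}$–$v_{i+1}$–$v_{i+2}$ |
| 001 | $v_{i+1}$–$v_i$–$v_{i+2}$–$v_j$ |
| 011 | $v_i$–$v_{i+2}$–$v_j$–$v_{i+1}$ |

If the first and third types differ for $i=3$ or $i=4$, the corresponding triple has petals $v_0$ and $v_1$. Otherwise $v_2,\dots,v_6$ contain two paths. This proves (b).

If these types differ for some $i\ge q+4$, then $v_0,\dots,v_{i-2}$ are petals of one triple. This contradicts (a) and (b), and (c) follows. □

**Lemma 14:** There is a constant $c$ such that every triple has at most $c$ petals.

*Proof.* Up to complementation, a triple with a petal is an induced path $u_1u_2u_3$. By symmetry, it suffices to bound the set $Z$ of petals adjacent to $u_3$ only.

Divide the vertices outside $Z$ and the triple into seven classes by their neighbors in the triple. For $y$ in one of these classes and $z\in Z$, we have the following paths.

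| Neighbors of $y$ in the triple | Condition | Path |
|---|---|---|
| $\emptyset$ or $\{u_1\}$ | $yz$ is an edge | $u_2$–$u_3$–$z$–$y$ |
| $\{u_2\}$ or $\{u_1,u_2\}$ | $yz$ is a non-edge | $y$–$u_2$–$u_3$–$z$ |
| $\{u_1,u_3\}$ or all three | $yz$ is a non-edge | $u_1$–$y$–$u_3$–$z$ |
| $\{u_2,u_3\}$ | $yz$ is an edge | $u_1$–$u_2$–$y$–$z$ |

Call $z$ *exceptional for* $y$ when the condition holds. Since a $P_4$ exists, we have $q\ge5$. The triple, $y$, and $q-4$ exceptional vertices would contain $2(q-4)\ge\rho(q)$ paths. Hence each $y$ has fewer than $q$ exceptional vertices.

In each class, choose a minimal subset that accounts for all vertices exceptional for that class. Minimality gives a matching or co-matching with $Z$. A vertex of the triple separates the class from $Z$, so the subset has at most $s$ members. The set $T$ of all exceptional vertices thus has size at most $7sq$.

Only vertices of $T$ can be mixed on $Z\setminus T$. If $Z$ is large, Lemma 12 gives a pair $I$ with $C_5(I)\subsetneq Z$. Then $Z$ contains a chain with seven vertices, contradicting Lemma 13(a) and (b). □

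**Lemma 15:** Either $G$ or its complement has bounded treewidth, or some pair has layers of bounded size.

*Proof.* Put $m=3c+13$ and $\ell=(c+6)(m+1)$.

*Case 1: $G$ or its complement has an induced path with $\ell$ vertices.* Assume that $G$ does.

*Claim 1.* Every vertex has at most $c+5$ neighbors on any induced path $P$ with at least $m$ vertices.

*Proof of Claim 1.* If $x$ is mixed on $P$, it is mixed on an edge of $P$. All but at most five of its neighbors on $P$ are petals of the triple formed by $x$ and that edge. This proves the bound for $x$.

It remains to show that the set $U$ of vertices complete to $P$ is empty. Otherwise the component of $G-U$ containing $P$ is not a module. Some $u\in U$ is then mixed on an edge $yy'$ of this component. Every vertex of $P$ other than $y,y'$ and their neighbors is a petal of $\{u,y,y'\}$. There are at least $m-2(c+6)>c$ such vertices, a contradiction. (*End of Proof of Claim 1*)

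*Claim 2.* $G$ has bounded degree.

*Proof of Claim 2.* Let $P$ be an induced path with $\ell$ vertices. We first show that every vertex $x$ starts an induced path $Q$ with $m$ vertices. This is clear if $x\in P$. Otherwise follow a shortest path from $x$ to $P$. Its last vertex outside $P$ has at most $c+5$ neighbors on $P$. Continue through one of them into a longest segment of non-neighbors.

A neighbor of $x$ outside $Q$ has at most $c+5$ neighbors on $Q$. It is therefore adjacent to some vertex of $Q$ and to neither of the next two, so it is a petal of these three. Hence $x$ has degree at most $mc+1$. (*End of Proof of Claim 2*)

By Korhonen's theorem [19], a graph of bounded degree and sufficiently large treewidth contains, as an induced subgraph, a subdivision of a large wall or the line graph of one. It then contains either a subdivided claw with long legs or a triangle with three long pendant paths. Neither is possible here.

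- For $q\le6$, a path with $q$ vertices already contains $\rho(q)$ paths $P_4$.
- For $q\ge7$, a subdivided claw with $q$ vertices and all legs of length at least two contains $q-1$.
- By (2), a triangle with pendant lengths $(2,1,1)$ has seven vertices and contains five. For $q\ge8$, the lengths $(q-6,2,1)$ give $q$ vertices and $q-1$ paths.

Thus the treewidth is bounded.

*Case 2: neither graph has such a path.* Let $j_0=q+\ell+4$. Consider any pair $I$ and any $j\ge j_0$. By Lemma 13(c), the types along a chain to $D_j$ are 2-periodic from position $q+4$. They cannot be constant, since that would give a long induced path in $G$ or its complement. So every vertex of $D_j$ has the opposite type to each of its parents.

Fix a chain to a vertex $y\in D_{j-1}$. By Lemma 13(c), all children of $y$ are petals of its last three vertices. Hence $y$ has at most $c$ children.

A minimal set of parents covering the type 0 vertices of $D_j$ yields a matching. A minimal set covering the type 1 vertices yields a co-matching. Both lie between the neighbors and the non-neighbors of $v_0$. Together they have at most $s$ parents, so $|D_j|\le b$, where $b=sc$.

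Now choose $I$ to minimize the size of $X=C_{j_0}(I)$, and put $T=D_{j_0+1}$. If $X$ is sufficiently large, Lemma 12 gives $I'$ with $C_{j_0+b}(I')\subsetneq X\cup T$. Strict growth gives
$$|C_{j_0}(I')|\le|C_{j_0+b}(I')|-b<|X|,$$
a contradiction. Hence $X$ is bounded, and so are all layers of $I$. □

**Theorem 6:** If $t<\rho(q)$, list isomorphism of $(q,t)$-graphs is decidable in polynomial time.

*Proof.* Lemmas 10 and 11 and Proposition 1 reduce the problem to prime graphs with bounded $\mu$. List isomorphism is polynomial for bounded treewidth [18], and hence also for complements of such graphs.

In the remaining case, find a pair $I$ with bounded layers and try all its images. An isomorphism must preserve layers and types. Conversely, a bijection preserving layers and types is an isomorphism if it is one on each $D_j\cup D_{j+1}$, because types determine all other adjacencies. Dynamic programming over the list-respecting bijections of consecutive layers decides whether one exists. □

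**Corollary 1:** For each $q\ge10$, the $(q,q-2)$-graphs have bounded clique-width.

*Proof.* A spider with $\lfloor q/2\rfloor$ legs contains more than $q-2$ paths $P_4$. The first two paragraphs of the proof of Lemma 11 therefore bound $\mu$. Each outcome of Lemma 15 has bounded clique-width. In the layered case, add the layers in order, giving individual labels to the two newest layers and one common label to all older vertices. Finally, a class has bounded clique-width if the prime induced subgraphs of its members do [9]. □

### 5.2 Matching and Minimal Generalization

*Proof of Theorem 2.* Let $t<\rho(q)$. For each node $u$ of the decomposition tree of $g$ and each node $v$ of that of $G$, we decide bottom-up whether the pattern at $u$ generates the graph at $v$. Since $g$ is linear, the decisions for different children are independent.

- A variable matches every node. A constant matches only a leaf with the same label.
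- A ⓪-node matches only a ⓪-node. Each nonvariable child generates exactly one component, while a variable child can generate any nonempty union of components. We need an injection from the children of $u$ to matching children of $v$, which must be onto unless $u$ has a variable child. This is bipartite matching. The ①-nodes are symmetric.
- A prime node matches only a prime node. We need an isomorphism of the quotients that sends each child to a matching child. This is decided by Theorem 6.

This solves membership in polynomial time. For MINL, we use Algorithm 1.

**Algorithm 1** MINL$(S)$

1. Fix $G_0\in S$, and let $g$ be a single variable.
2. Let $\mathcal R$ consist of the single constant vertices of $G_0$, the two graphs on two vertices, and the quotients in the decomposition tree of $G_0$. Label the graphs of the last two kinds with fresh variables at each use.
3. While substituting some member of $\mathcal R$ for a variable of $g$ gives a pattern whose language contains $S$, make this substitution.
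4. Return $g$.

Each iteration increases $w(g)$, which never exceeds $2|V(G_0)|$. So the algorithm makes polynomially many membership tests.

Suppose that its output satisfies $S\subseteq L(g')\subsetneq L(g)$. By Lemma 3, $g'\cong g\theta$, where some $\theta(x)$ is a constant or has at least two vertices. In the latter case, by Proposition 1, $\theta(x)$ is an instance of a two-vertex pattern or of its own quotient.

Substituting this constant, two-vertex pattern or quotient for $x$ gives a pattern that still generates $S$. The constant occurs in $G_0$. The quotient is that of a module of $G_0$ which is connected and has a connected complement, so it occurs in the decomposition tree of $G_0$. Thus Step 3 could have continued, a contradiction. □

## 6. Polynomial Time Algorithm for Solving the $k$-Variable Unification Problem

We prove both parts of Theorem 4 together. Consider terms in which each symbol is either AC or invariant under a given group of permutations of its arguments. Terms are *flattened*: no argument of a sum with an AC symbol $+$ is itself a $+$-sum.

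By Proposition 1, graphs up to isomorphism are such terms. The AC symbols are ⓪ and ①, and each prime graph is a symbol invariant under its automorphisms.

We need one basic test: whether two non-AC terms are equal, given the equalities among their arguments. This is immediate for free and commutative symbols. For our patterns it is supplied by Theorem 1.

Reducing AC equations to linear equations is classical [27]. The additional point here is that at most $k$ equalities determine all equalities between subterms.

*Proof of Theorem 4.* We may assume that a constant is available. Let $U$ be the set of subterms of $g_1,g_2$, and let $n$ be their total size. Suppose that $\sigma_0$ is a variable-free solution. Write $u\equiv v$ when $u\sigma_0=v\sigma_0$. The *size* of $u$ will mean the number of symbols of $u\sigma_0$ before flattening.

For an AC symbol $+$ of the input, call $u\in U$ a *$+$-node* if $u\sigma_0$ is a $+$-sum. For a $+$-node $u$, define $\vec u\in\mathbb Z^U$ as the unit vector $e_u$ if $u$ is a variable, and otherwise as the sum of $e_a$ over its arguments $a$. These arguments are variables or are not $+$-nodes. Let $[G]_+$ be the multiset of $+$-summands of a term $G$, a singleton if $G$ is not a $+$-sum. Every variable-free substitution $\sigma$ satisfies
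$$[u\sigma]_+=\sum_a\vec u_a\,[a\sigma]_+.\tag{3}$$

Order the variables by size. Represent each $\equiv$-class by a nonvariable member if it has one, and otherwise by its first variable.

*Claim 1.* Given which variables are $+$-nodes for each $+$, the relation $\equiv$ can be computed in polynomial time from a suitable set $B$ of at most $k$ pairs.

*Proof of Claim 1.* For each $+$, scan the equivalent pairs $(u,v)$ of $+$-nodes in order of increasing size. Add a pair to $B$ when the restriction of $\vec u-\vec v$ to the variables that are $+$-nodes is linearly independent of the restrictions already chosen. For each variable that is not a $+$-node for any $+$, add the pair consisting of it and its representative. Then $|B|\le k$.

Let $\approx$ be the least equivalence relation that contains $B$ and is closed under two rules.

1. Two non-AC terms are related if they are equal when their arguments are read modulo $\approx$.
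2. Two $+$-nodes $u,v$ are related if $\vec u-\vec v$ lies in the rational span of the differences of the $+$-pairs in $B$ and the vectors $e_a-e_{a'}$ with $a\approx a'$.

This closure is computable in polynomial time. By (3), it is contained in $\equiv$.

We prove the converse by induction on size. For equivalent $+$-nodes $u,v$, subtract from $\vec u-\vec v$ a combination of chosen pairs of no greater size, so that the coordinates of all $+$-nodes vanish. The remainder is supported on smaller terms that are not $+$-nodes. By (3), its coefficients sum to zero on each $\equiv$-class. Induction and Rule 2 give $u\approx v$. All other classes are handled by their pairs in $B$ and Rule 1. (*End of Proof of Claim 1*)

For each $+$, consider the classes $C$ that do not consist of $+$-nodes, together with one dummy empty class. For each variable $x$ that is a $+$-node, introduce integers $m(x,C)\ge0$. Impose the following conditions.

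- For a nondummy class, $m(x,C)=0$ unless all variables in the representative of $C$ precede $x$.
- For one specified class $C_x$, we have $m(x,C_x)\ge1$.
- For all equivalent $+$-nodes $u,v$,
$$\sum_x(\vec u-\vec v)_x\,m(x,C)+\sum_{a\in C}(\vec u-\vec v)_a=0.\tag{4}$$

For suitable classes $C_x$, these conditions are satisfiable. Indeed, let $m(x,C)$ be the multiplicity of the value of $C$ in $[x\sigma_0]_+$, and let the dummy class count all remaining summands. The conditions split into one integer program for each $+$ and $C$. Each has at most $k$ unknowns, and is solvable in polynomial time by Lenstra's theorem [20].

Given any solution, define $\sigma$ in the order of the variables. A variable $x$ that is a $+$-node receives the $+$-sum of $m(x,C)$ copies of the $\sigma$-value of each representative. A fixed constant serves for the dummy class. Any other variable receives the value of its representative, or the fixed constant if it represents itself.

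*Claim 2.* If $u\equiv v$, then $u\sigma=v\sigma$.

*Proof of Claim 2.* Use induction on size. For $+$-nodes, every argument that is not a $+$-node is smaller, so it has the same $\sigma$-value as its representative. Equations (3) and (4) then give $[u\sigma]_+=[v\sigma]_+$. In the other classes, variables take the value of their representative, and nonvariable members have equal arguments, up to an allowed permutation, by induction. (*End of Proof of Claim 2*)

The algorithm tries all $n^{O(k)}$ choices of the AC symbols of the variables, their order, the set $B$, and the classes $C_x$. It discards choices for which the construction fails. Otherwise it builds $\sigma$, with shared subterms and binary multiplicities, and checks $g_1\sigma=g_2\sigma$ bottom-up in polynomial time.

This check makes every positive answer correct. Claims 1 and 2 show that a solution is found whenever one exists. For graph patterns, the values of $\sigma$ are built from the input and a constant by substitution, so they belong to $\mathcal G(q,t)$. □

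## 7. Conclusion and Future Work

We have classified isomorphism and the learning of linear patterns throughout the hierarchy of $(q,t)$-graphs. Isomorphism is polynomial below $\tau(q)$ and GI-complete from there on. Consistent and conservative learning over an infinite alphabet is polynomial below $\rho(q)$ and NP-hard from there on. Between the two thresholds, linearity no longer makes matching tractable unless P = NP, but a bound on the number of variable labels does.

The algorithms are polynomial for fixed parameters, and the Ramsey and group-theoretic arguments give very large constants and exponents. Practical bounds for small $q$ would be useful. Our MINL arguments, like those of [26], use an infinite alphabet, and we have not treated learning over finite alphabets.
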